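\documentclass{siamart190516}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\ii{\mathrm{i}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\rank{\mathrm{rank}}
\def\sig{\mathrm{sig}}
\def\ord{\mathrm{ord}}
\def\Spkn{{\mathrm{Sp}(2k,2n)}}
\def\Spn{{\mathrm{Sp}(2n)}}
\def\calP{\mathcal{P}}
\def\calI{\mathcal{I}}

\title{Symplectic eigenvalues of arbitrary symmetric matrices: complete interlacing conditions and a trace minimization theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symplectic eigenvalues, their interlacing inequalities and the trace minimization theorem are usually studied for positive-definite or positive-semidefinite matrices. We treat arbitrary real symmetric matrices of even order. Given two of them, $A$ and $B$, we find necessary and sufficient conditions for the equation $X^TAX=B$, and for the inequality $X^TAX\leq B$, to have a rectangular symplectic solution $X$. No assumption is made on eigenvalues or Jordan structure. The criterion for the equation holds for all regular real symmetric/skew-symmetric pencils, so it also decides when one nondegenerate real bilinear form is a restriction of another. We then attach $n$ nonnegative symplectic eigenvalues to every real symmetric $2n\times 2n$ matrix $A$. We prove that the infimum of the trace of the positive part of $X^TAX$ over the symplectic $2n\times 2k$ matrices is twice the sum of the $k$ smallest of them, and we determine when it is attained.
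\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SYMPLECTIC EIGENVALUES OF SYMMETRIC MATRICES}{INTERLACING AND TRACE MINIMIZATION}

\section{Introduction}
A real $2n\times 2k$ matrix $X$ with $1\leq k\leq n$ is called \emph{symplectic} when
$$
X^TJ_{2n}X=J_{2k},\quad\mbox{where}\quad J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
$$
We write $\Spkn$ for the set of these matrices and $\Spn$ for the group obtained when $k=n$. If $A\in\R^{2n\times 2n}$ is symmetric and $X\in\Spkn$, we call $X^TAX$ a \emph{symplectic compression} of $A$. It is the energy matrix of the reduced model that the basis $X$ produces from the Hamiltonian system $\dot y=J_{2n}Ay$.

If $A$ is symmetric positive-definite (spd), Williamson's theorem \cite{Will36} provides $S\in\Spn$ with $S^TAS=\diag(D,D)$, where $D$ is diagonal. The entries $d_1(A)\leq\cdots\leq d_n(A)$ of $D$ are the \emph{symplectic eigenvalues} of $A$. Two basic results relate them to the compressions $B=X^TAX$. One is the trace minimization theorem \cite{Hiro06,BhatJ15},
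\begin{equation}\label{eq:classicaltrace}
\min_{X\in\Spkn}\tr(X^TAX)=2\sum_{j=1}^k d_j(A),
\end{equation}
on which several numerical methods rest \cite{SonAGS21,WangXL26}. The other is the interlacing theorem \cite{KrbeTV14,BhatJ15},
\begin{equation}\label{eq:classicalinter}
d_j(A)\leq d_j(B)\leq d_{j+2(n-k)}(A),\qquad j=1,\ldots,k,
\end{equation}
where $d_j(A)=\infty$ for $j>n$. Son and Stykel \cite{SonS22} constructed Williamson's form and proved \eqref{eq:classicaltrace} for symmetric positive-semidefinite (spsd) matrices whose kernel is a symplectic subspace; see also \cite{HuanH26}. Their proof passes to a symmetric pencil of doubled size, which is the real form of the Hermitian pencil $A+\ii tJ_{2n}$. The indefinite matrices that still admit a form $\diag(D,D)$ were described in \cite{Mish24}.

As recalled in \cite{SonS22}, Williamson's own work concerns all real symmetric matrices, and one would like to know what becomes of \eqref{eq:classicaltrace} and \eqref{eq:classicalinter} in that generality. There, $J_{2n}A$ may have eigenvalues off the imaginary axis and Jordan blocks of any size, a diagonal form need not exist, and the trace can be unbounded below. We will show that the pencil used in \cite{SonS22} nevertheless determines all compressions. For arbitrary real symmetric $A$ and $B$, Theorem~\ref{thm:main} gives interlacing conditions that are necessary and sufficient for $B$ to be a symplectic compression of $A$. Proposition~\ref{prop:order} does the same for the inequality $X^TAX\leq B$. From this we obtain symplectic eigenvalues for every real symmetric $A$ of even order, and Theorem~\ref{thm:trace} shows that \eqref{eq:classicaltrace} remains true if $X^TAX$ is replaced by its positive part and the minimum by an infimum.

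Theorem~\ref{thm:main} is proved for all regular real symmetric/skew-symmetric pencils, and its proof carries over to regular Hermitian pencils. It is therefore an indefinite version of the imbedding theorem of Fan and Pall \cite{FanP57}. The closest earlier work that we know is as follows. Pencils of equal size are covered by the classical canonical forms \cite{Will36,Thom91}. Thompson \cite{Thom76} studied the characteristic polynomial of a principal subpencil of an indefinite Hermitian pencil. S\'a \cite{Sa79} and Thompson \cite{Thom79} solved the imbedding problem for matrices without symmetry, and we use their result away from the imaginary axis. Li and Sze \cite{LiS08} decided when two Hermitian forms vanish on a common subspace of given dimension. The equation $X^TTX=R$ has been studied over $\C$ for special right-hand sides, such as symmetric ones \cite{BoroCD21}. We are not aware of an earlier criterion that prescribes the complete structure of both pencils, signs included, in arbitrary codimension.

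We close this section with notation and standard facts from \cite{HornJ13,Bhat97}. The eigenvalues of a Hermitian matrix $H$ are ordered as $\lambda_1(H)\leq\lambda_2(H)\leq\cdots$, and singular values as $\sigma_1\geq\sigma_2\geq\cdots$. The signature $\sig(H)$ is the number of positive eigenvalues minus the number of negative ones. The \emph{positive part} $H_+$ arises from $H$ on replacing the negative eigenvalues by zero. Inequalities between symmetric matrices refer to the Loewner order. For $a,b\in\R$ and $c\geq1$, we write
$$
a\preceq_c b\quad\mbox{if}\quad a\leq\max\{cb,\,b/c\},
$$
that is, if $a\leq b$ up to a factor of at most $c$. Ostrowski's theorem states that for nonsingular $U$ one has $\lambda_j(U^*HU)=\theta_j\lambda_j(H)$ with $\|U^{-1}\|_2^{-2}\leq\theta_j\leq\|U\|_2^2$. A square matrix function is called \emph{regular} if its determinant does not vanish identically.

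\section{Interlacing conditions for arbitrary symmetric matrices}\label{sec:inter}
In this section, we describe all compressions of a regular \emph{even pencil}
$$
L(s)=A+sK,\qquad A=A^T,\quad K=-K^T,
$$
with real coefficients. Here a \emph{compression} of $L$ is a pencil $X^TL(s)X$ with a constant real matrix $X$. The pencil $A+sJ_{2n}$ is always regular, and $B+sJ_{2k}$ is a compression of it exactly when $B$ is a symplectic compression of $A$.

The conditions will be stated in terms of local data. For $z\in\C\cup\{\infty\}$, we call the set $p=\{z,-z,\bar z,-\bar z\}$ a \emph{place} and denote the number of its points by $|p|$. The places $\{0\}$ and $\{\infty\}$ are the \emph{ends}, the places $\{\pm\ii\tau\}$ with $0<\tau<\infty$ are \emph{axial}, and all others are \emph{split}. A \emph{germ} at $p$ is a matrix function $F$ that is meromorphic near $p$ and satisfies $F(\bar s)=\overline{F(s)}$. Rational matrices will have real coefficients, so they define a germ at every place. We put $F^\star(s)=F(-s)^T$ and call $F$ \emph{even} if $F^\star=F$. The even germs $F$ and $U^\star FU$ are \emph{congruent} if the germs $U$ and $U^{-1}$ are holomorphic.

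At a split place, we fix $z\in p$ and use the coordinate $x=s-z$. An even germ is then an arbitrary square meromorphic matrix function near $x=0$, with real coefficients if $z$ is real. Since $U(s)$ and $U(-s)$ can be chosen independently for $s$ near $z$, congruence is ordinary equivalence. Thus a regular germ is congruent to its Smith form $\diag(x^{e_1},x^{e_2},\ldots)$, and its singular values are comparable to the numbers $|x|^{e_j}$.

At the places $\{\pm\ii\tau\}$, $\{0\}$ and $\{\infty\}$, we define $x$ by $s=\ii(\tau+x)$, $s=\ii x$ and $s=\ii/x$, respectively. For real $x$ we have $F^\star=F^*$, so the even germs are those with Hermitian values for real $x$. At an axial place there is no further restriction. At an end, all germs are subject to
\begin{equation}\label{eq:endsym}
F(-x)=\overline{F(x)}\qquad\mbox{for real }x.
\end{equation}
The following normal form is a version of the analytic description of the sign characteristic \cite{GohbLR05}.

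\begin{lemma}\label{lem:normal}
At an axial place, every even germ $F$ is congruent to a direct sum of $1\times1$ blocks $0$ and $\pm x^e$ with $e\in\Z$. At an end, it is congruent to a direct sum of $1\times1$ blocks $0$ and $\pm x^e$ with $e$ even, and $2\times 2$ blocks $\ii x^eJ_2$ with $e$ odd. The blocks are determined by the signs and the orders of magnitude of the eigenvalues of $F$ as $x\downarrow0$.
\end{lemma}
\begin{proof}
If $F\neq0$, write $F=x^e(F_0+O(x))$ with a Hermitian matrix $F_0\neq0$. At an end, $F_0$ is real for even $e$ and purely imaginary for odd $e$. After a constant congruence, which is real at an end, $F$ has a leading block $x^eP(I+E(x))$ with $E(0)=0$. Here $P=\ii J_2$ at an end with odd $e$, and $P=\pm1$ otherwise. Block elimination with this pivot is a holomorphic congruence. As $E^*P=PE$, a further congruence with $(I+E)^{-1/2}$ turns the pivot into $x^eP$. Both steps respect \eqref{eq:endsym}, and induction gives the normal form. The last claim follows from Ostrowski's theorem, because $\ii x^eJ_2$ has the eigenvalues $\pm x^e$.
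\end{proof}

We refer to the eigenvalues of this normal form, or to the diagonal entries of the Smith form, as the \emph{monomials} of $F$ at $p$. For a regular pencil and a finite place, the positive exponents are the sizes of the Jordan blocks. At infinity, all exponents of a pencil are at least $-1$.

At a split place, let $\rho(e)$ be the number of monomials with exponent at most $e$. At any other place, let $a_\pm(e)$ be the number of monomials $\pm x^j$ with even $j\leq e$, and let $b_\pm(e)$ be the number of those with odd $j\leq e$. Consider even germs $F$ and $G$ of sizes $m$ and $m+r$, and let $\Delta$ denote a count for $G$ minus the same count for $F$. We say that $F$ \emph{interlaces} $G$ at $p$ if, for all $e\in\Z$,
\begin{align}
&0\leq\Delta a_\varepsilon(e)+\Delta b_\eta(e)\leq r\quad\mbox{for all }\varepsilon,\eta\in\{+,-\}&&\mbox{if $p$ is not split},\label{eq:count}\\
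&0\leq\Delta\rho(e)\leq 2r&&\mbox{if $p$ is split}.\label{eq:countsplit}
\end{align}
Among the monomials with exponent at most $e$, the four sums $a_\varepsilon+b_\eta$ count the positive ones and the negative ones, once for $x>0$ and once for $x<0$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $L$ and $M$ be regular real even pencils of sizes $m+r$ and $m$, where $r\geq0$. Then the following statements are equivalent:
\begin{enumerate}
\item[\rm(a)] There is a real matrix $X$ with $X^TL(s)X=M(s)$.
\item[\rm(b)] There is a constant $c\geq1$ such that, for $j=1,\ldots,m$,
\begin{align*}
\lambda_j(L(\ii t))\preceq_c\lambda_j(M(\ii t))&\preceq_c\lambda_{j+r}(L(\ii t))&&\mbox{for all }t\in\R,\\
\sigma_{j+2r}(L(z))\preceq_c\sigma_j(M(z))&\preceq_c\sigma_j(L(z))&&\mbox{for all }z\in\C,
\end{align*}
where $\sigma_j(L(z))=0$ for $j>m+r$.
\item[\rm(c)] The pencil $M$ interlaces $L$ at every place.
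\end{enumerate}
In particular, for arbitrary symmetric $A\in\R^{2n\times2n}$ and $B\in\R^{2k\times2k}$ with $k\leq n$, the equation $X^TAX=B$ has a solution $X\in\Spkn$ if and only if {\rm(b)} or {\rm(c)} holds for $L=A+sJ_{2n}$ and $M=B+sJ_{2k}$.
\end{theorem}

Condition (c) is a finite list of inequalities between integers. Only the ends and the places containing an eigenvalue of $L$ or $M$ have to be examined. At any other split place the condition is automatic, and at any other axial place it repeats the condition for large $e$ at a neighboring examined place. For spd matrices, (c) reduces to \eqref{eq:classicalinter}. In general the exponents matter. For $A=\diag(I_2,0_{2\times2})$ and $B=0_{2\times 2}$, the inertias of $A+\ii tJ_4$ and $B+\ii tJ_2$ are compatible with a compression for every $t$. The monomials at zero, however, are $1,1,-x^2,-x^2$ and $x,-x$, so \eqref{eq:count} fails for $e=1$.

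The proof of Theorem~\ref{thm:main} takes some preparation. We first solve the problem at each place, then assemble the local solutions into a rational matrix, and finally pass to a constant congruence. We say that an even germ $G$ \emph{contains} $F$ if $G$ is congruent to a germ whose leading principal block is $F$. This relation is transitive and depends only on the congruence classes of $F$ and $G$.

\begin{lemma}\label{lem:local}
Let $F$ and $G$ be even germs, not necessarily regular, of sizes $m$ and $m+r$ at an axial place or an end. If $F$ interlaces $G$, then $G$ contains $F$.
\end{lemma}
\begin{proof}
We take both germs in normal form. If $r=0$, then \eqref{eq:count} says that they have the same blocks.

Let $r=1$. Blocks common to $F$ and $G$ can be removed, since this does not affect \eqref{eq:count}. By \eqref{eq:count}, the multiplicities of any monomial in $F$ and in $G$, the monomial $0$ included, differ by at most one. Hence the remaining monomials $f_1,\ldots,f_m$ of $F$ and $g_1,\ldots,g_{m+1}$ of $G$ are pairwise distinct. Fix a real $x$ with $0<|x|<1$. By \eqref{eq:count}, the number of $g_l(x)$ above any positive level exceeds the number of $f_j(x)$ above it by $0$ or $1$, and the same holds below any negative level. The two sets of numbers therefore interlace strictly. Consequently, the real rational functions
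$$
w_j=-\frac{\prod_{l}(f_j-g_l)}{\prod_{l\neq j}(f_j-f_l)},\qquad j=1,\ldots,m,
$$
are positive for small $x\neq0$ of both signs. Thus $w_j=x^{2h_j}u_j(x)$ with $h_j\in\Z$ and $u_j(0)>0$, and the meromorphic function $c_j=(\ii x)^{h_j}\sqrt{u_j(x)}$ satisfies $|c_j|^2=w_j$ for real $x$. Let $v_1,\ldots,v_m$ be constant orthonormal vectors with $Fv_j=f_jv_j$, and set
$$
\tilde G=\begin{bmatrix}F&y\\y^*&\delta\end{bmatrix},\qquad y=\sum_jc_jv_j,\qquad \delta=\sum_lg_l-\sum_jf_j.
$$
This is the classical construction for the converse of Cauchy's theorem \cite{FanP57}. The characteristic polynomial of $\tilde G$ agrees with $\prod_l(\lambda-g_l)$ at $\lambda=f_1,\ldots,f_m$ and in its two leading coefficients, so $\tilde G$ has the eigenvalues $g_1,\ldots,g_{m+1}$.

At an end, we also have to check \eqref{eq:endsym}. The substitution $x\mapsto-x$ permutes the $g_l$, and it permutes the $f_j$ by an involution $j\mapsto j'$. Hence $\delta(-x)=\delta(x)$ and $\overline{c_j(x)}=c_{j'}(-x)$. The eigenvectors of the normal form can be chosen with $\bar v_j=v_{j'}$, and then $\overline{y(x)}=y(-x)$. In all cases $\tilde G$ is an even germ, and it is congruent to $G$ by Lemma~\ref{lem:normal}.

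Now let $r\geq2$. By induction, it suffices to find a germ $F'$ of size $m+1$ such that $F$ interlaces $F'$ and $F'$ interlaces $G$. Let $a_\varepsilon$ and $b_\eta$ be the counts of $F$. For $\theta\in[0,1)$, define
$$
a'_\varepsilon=a_\varepsilon+\lfloor\theta+\Delta a_\varepsilon/r\rfloor,\qquad
b'_\eta=b_\eta-\lfloor\theta-\Delta b_\eta/r\rfloor .
$$
These functions are monotone roundings of convex combinations of the counts of $F$ and $G$. They are therefore nondecreasing in $e$, zero for very negative $e$ and constant for large $e$. Moreover, $a'_\pm$ can jump only at even $e$ and $b'_\pm$ only at odd $e$, and $b'_+=b'_-$ at an end. Hence they are the counts of a normal form. The mean over $\theta$ of its number of nonzero monomials is
$$
(1-1/r)\,\rank\,F+(1/r)\,\rank\,G\leq m+1 .
$$
We choose $\theta$ for which this number is at most $m+1$ and add zero blocks to obtain $F'$ of size $m+1$.

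Fix $e,\varepsilon,\eta$, and let $q=\Delta a_\varepsilon+\Delta b_\eta\in\{0,\ldots,r\}$. The corresponding difference between $F'$ and $F$ is
$$
q'=\lfloor\theta+\Delta a_\varepsilon/r\rfloor-\lfloor\theta-\Delta b_\eta/r\rfloor .
$$
The two arguments differ by $q/r$. Thus $q'\in\{0,1\}$, with $q'=0$ if $q=0$ and $q'=1$ if $q=r$. It follows that $0\leq q-q'\leq r-1$, so $F'$ has both required properties.
\end{proof}

We turn to the second step. For a regular germ $F$, let $\ord\,F$ be the sum of its exponents, which is the order of $\det F$. Suppose that a regular even germ $G_p$ of size $N$ is given at every place $p$. We call this family \emph{coherent} if there is a finite set $\calP$ of places, containing both ends, with the following properties:
\begin{enumerate}
\item[(C1)] For $p\notin\calP$, the germs $G_p$ and $G_p^{-1}$ are holomorphic.
\item[(C2)] The \emph{degree} $\sum_p|p|\,\ord\,G_p$ of the family is zero.
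\item[(C3)] Let $0=\tau_0<\tau_1<\cdots<\tau_{\ell+1}=\infty$ correspond to the ends and the axial places in $\calP$, and put $\calI_j=(\tau_j,\tau_{j+1})$. For all places $p$ and all $t\in\calI_j$ with $\ii t$ close to $p$, the signature of $G_p(\ii t)$ depends only on $j$.
\end{enumerate}
The set $\calP$ can always be enlarged. A \emph{realization} of the family is an even rational matrix that is congruent to $G_p$ at every place $p$. The germs of a regular even rational matrix form a coherent family, and we will prove the converse by induction. The inductive step uses Schur complements.

\begin{lemma}\label{lem:glue}
Assume that every coherent family of size $r$ has a realization. Let $(G_p)$ be a coherent family of size $m+r$, and let $M$ be a regular even rational matrix of size $m$ that is contained in $G_p$ at every place. Then $(G_p)$ has a realization whose leading block is $M$.
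\end{lemma}
\begin{proof}
We may assume that $r\geq1$ and that every $G_p$ has the leading block $M$. Then
$$
G_p=T(Z_p)^\star\,\diag(M,\Sigma_p)\,T(Z_p),\qquad T(Z)=\begin{bmatrix}I_m&Z\\0&I_r\end{bmatrix},
$$
where $\Sigma_p$ is the Schur complement of $M$. Add the poles of $M$ and $M^{-1}$ to $\calP$. Outside $\calP$, the germs $Z_p$, $\Sigma_p$ and $\Sigma_p^{-1}$ are holomorphic. The orders and signatures of $\Sigma_p$ are those of $G_p$ minus those of $M$. Hence $(\Sigma_p)$ is coherent and has a realization $\Sigma=U_p^\star\Sigma_pU_p$. After a congruence of $G_p$ with $\diag(I_m,U_p)$, we may assume that $\Sigma_p=\Sigma$ for all $p$.

Let $Z$ be the sum of the principal parts of the germs $Z_p$ at all points, infinity included. Only finitely many of them are nonzero, so $Z$ is a real rational matrix, and $Z-Z_p$ is holomorphic at $p$. The matrix
$$
T(Z)^\star\,\diag(M,\Sigma)\,T(Z)=T(Z-Z_p)^\star\,G_p\,T(Z-Z_p)
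$$
is the required realization.
\end{proof}

In the next proof, the sign changes along the axis are distributed among scalar functions. A related device was used for real linking forms in \cite{BoroF14}. Here the degree has to be controlled as well, and the $2\times2$ blocks at the ends lead to an exceptional case.

\begin{proposition}\label{prop:real}
Every coherent family has a realization.
\end{proposition}
\begin{proof}
Given integers $e_p$, $p\in\calP$, with $\sum_p|p|e_p=0$, put
\begin{equation}\label{eq:f}
f(s)=\prod_{p\in\calP,\ p\neq\{\infty\}}\ \prod_{z\in p}(s-z)^{e_p}.
\end{equation}
This real rational function has order $e_p$ at each $p\in\calP$, infinity included, and no other zeros or poles. It is even or odd according to the parity of its order at zero.

Let $(G_p)$ be coherent of size $N$. If $N=1$, take $e_p=\ord\,G_p$. The order at zero is even by Lemma~\ref{lem:normal}, so $f$ is even. The sign of $f(\ii t)$ and the sign in (C3) both change exactly at the axial places of odd order. Hence $f$ or $-f$ is a realization.

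Let $N\geq2$, and assume the claim for smaller sizes. We call a family $(g_p)$ of nonzero even scalar germs \emph{admissible} if it satisfies (C1) and (C3) for some finite set of places and $G_p$ contains $g_p$ for every $p$. Its degree is even, because its orders at the ends are even and $|p|$ is even elsewhere.

It suffices to find an admissible family of degree $-2h\leq0$. Indeed, choose a new split place $\{\pm z\}$ with real $z$. There $G_p$ is congruent to $I_N$, and hence to
$$
\diag\left(\begin{bmatrix}x^h&1\\1&0\end{bmatrix},I_{N-2}\right).
$$
Replacing $g_p$ by $x^h$ at this place gives a coherent admissible family. It has a realization $g$, and Lemma~\ref{lem:glue} with $M=g$ yields a realization of $(G_p)$.

To construct admissible families, note that every monomial at $\tau_j$ has a sign on each adjacent interval. By (C3), the monomials at $\tau_j$ can be matched with those at $\tau_{j+1}$ so that matched monomials have the same sign on $\calI_j$. This links them into $N$ \emph{strands} running from $0$ to $\infty$. At each split place in $\calP$, we assign the $N$ monomials to the strands by an arbitrary bijection. We call the result a \emph{linking}. The \emph{weight} of a strand with exponents $e_p$ is $w=\sum_p|p|e_p$. By (C2), the weights in a linking add up to zero.

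Each strand yields an admissible family. Outside $\calP$, we take $g_p=1$ at split places and the sign of the strand at axial places. In $\calP$, we take the monomial of the strand, except that a monomial $\varepsilon x^e$ with odd $e$ at an end is replaced by $\varepsilon x^{e+1}$. The latter is contained in $\ii x^eJ_2$, since $v=[1,\,-\ii\varepsilon x/2]^T$ satisfies \eqref{eq:endsym} and $v^*(\ii x^eJ_2)v=\varepsilon x^{e+1}$. The degree of this family is $w$ plus the number of ends at which the strand has an odd exponent.

We are done unless this degree is at least $2$ for every strand of every linking, which we now assume. Then all weights are nonnegative. Hence all weights in all linkings are zero, and all exponents at both ends are odd. In particular, $N$ is even and half of the strands are positive on $\calI_0$.

Exchanging two monomials at a split place gives another linking, so the exponents at that place are all equal. The same argument applies to two monomials of equal sign at an end. As the monomials there come in pairs $\pm x^e$, the exponents at each end are all equal too.

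Fix a linking. For a strand $\alpha$, let $\varepsilon_\alpha$ be its sign on $\calI_0$, and let $h_\alpha(j)$ be the sum of its exponents at $\tau_1,\ldots,\tau_j$, where $0\leq j\leq\ell$. Its sign on $\calI_j$ is $\varepsilon_\alpha(-1)^{h_\alpha(j)}$. If two strands $\alpha$ and $\beta$ have the same sign on $\calI_j$, then exchanging their monomials at $\tau_0,\ldots,\tau_j$ gives another linking. Since the weights remain zero, we get $h_\alpha(j)=h_\beta(j)$, and hence $\varepsilon_\alpha=\varepsilon_\beta$. Thus strands with $\varepsilon_\alpha\neq\varepsilon_\beta$ have opposite signs on every interval, and $h_\alpha(j)-h_\beta(j)$ is even for them. It also follows that the signature in (C3) is zero throughout.

Suppose that $h_\alpha(j)\leq h_\beta(j)-2$ for such a pair and some $j$. Choose a new axial place corresponding to a point $\tau\in\calI_j$. There $G_p$ has both monomials $1$ and $-1$, so it contains $\left[\begin{smallmatrix}\pm x&1\\1&0\end{smallmatrix}\right]$ and hence $\pm x$. We follow the admissible family of $\alpha$ below $\tau$, change sign at $\tau$ by means of $\pm x$, and follow the family of $\beta$ above $\tau$ and at the split places. The resulting family is admissible of degree $2+2(h_\alpha(j)-h_\beta(j))+2\leq0$, and again we are done.

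In the remaining case, $h_\alpha(j)$ is independent of $\alpha$ for every $j$. At each place $p$, all $N$ exponents then have a common value $e_p$, and $\sum_p|p|e_p=0$. The function $f$ in \eqref{eq:f} is odd, so the rational matrix $f(s)J_N$ is even. It has the required exponents and signature zero along the axis. By Lemma~\ref{lem:normal}, it is a realization.
\end{proof}

The last step amounts to the classification in \cite{Will36,Thom91}. We include a short proof in the present notation.

\begin{lemma}\label{lem:rigid}
Let $L$ be a regular even pencil, and let $\tilde L$ be an even rational matrix that is congruent to $L$ at every place. Then $\tilde L=S^TLS$ for a constant nonsingular real matrix $S$.
\end{lemma}
\begin{proof}
Write $\tilde L=U_p^\star LU_p$. This shows that $\tilde L$ has no finite poles and is $O(s)$ at infinity. Let $Y$ be the sum of the principal parts of the germs $U_p\tilde L^{-1}$ at all finite points and of the polynomial part, constant term included, at infinity. Then $Y$ is real and rational, and $E_p=Y-U_p\tilde L^{-1}$ is holomorphic at $p$. For $p=\{\infty\}$, it vanishes at infinity. Hence $S=Y\tilde L=U_p+E_p\tilde L$ is holomorphic on the whole Riemann sphere and is therefore constant. Since $U_p\tilde L^{-1}U_p^\star=L^{-1}$, we have
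$$
S\tilde L^{-1}S^T-L^{-1}=E_pU_p^\star+U_pE_p^\star+E_p\tilde LE_p^\star .
$$
Thus the left-hand side has no poles and vanishes at infinity, so it is zero. It follows that $S$ is nonsingular and $\tilde L=S^TLS$.
\end{proof}

With these results at hand, we can prove the main theorem.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}.}
Assume (a). Since $M$ is regular, $X$ has full column rank. Write $X=QR$, where $Q$ has orthonormal columns and $R$ is nonsingular. The inequalities in (b) hold with $c=1$ for $Q^TLQ$ in place of $M$, by the interlacing theorems for eigenvalues and singular values of submatrices. The congruence with $R$ changes each of these values by a factor between $\|R^{-1}\|_2^{-2}$ and $\|R\|_2^2$. This gives (b).

Assume (b). Fix a place that is not split, a sign of $x$ and an integer $e$. As $x\to0$, each ordered eigenvalue is comparable to the corresponding monomial. Call it large if its exponent is at most $e$. If $\lambda_j(M)$ is negative and large, then so is $\lambda_j(L)$. If $\lambda_{j+r}(L)$ is negative and large, then so is $\lambda_j(M)$. Hence $L$ has between $0$ and $r$ more large negative eigenvalues than $M$. Positive eigenvalues are treated in the same way, and \eqref{eq:count} follows. At a split place, the same argument for singular values gives \eqref{eq:countsplit}. This proves (c).

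Assume (c). By Lemma~\ref{lem:local}, $L$ contains $M$ at the ends and at all axial places. At a split place, we use the theorem of S\'a and Thompson \cite{Sa79,Thom79}. It states that, over a principal ideal domain, a square matrix of size $m$ with invariant factors $\beta_j$ is a submatrix of some square matrix of size $m+r$ with invariant factors $\alpha_j$ if and only if $\alpha_j\mid\beta_j\mid\alpha_{j+2r}$ for $j=1,\ldots,m$, where $\alpha_j=0$ for $j>m+r$. For the local Smith forms, this is \eqref{eq:countsplit}. Thus $L$ contains $M$ at every place.

By Proposition~\ref{prop:real} and Lemma~\ref{lem:glue}, the family of germs of $L$ has a realization $\tilde L$ with leading block $M$. Lemma~\ref{lem:rigid} gives $\tilde L=S^TLS$, and the first $m$ columns of $S$ form the matrix $X$ in (a). \hfill$\square$
\medskip

For generic matrices, the criterion involves signatures only.

\begin{corollary}\label{cor:generic}
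Let $A\in\R^{2n\times2n}$ and $B\in\R^{2k\times2k}$ be symmetric with $k<n$. Assume that $J_{2n}A$ and $J_{2k}B$ have simple eigenvalues and none in common. Then $B$ is a symplectic compression of $A$ if and only if
$$
|\sig(A+\ii tJ_{2n})-\sig(B+\ii tJ_{2k})|\leq2(n-k)
$$
for all $t>0$ at which both matrices are nonsingular.
\end{corollary}
\begin{proof}
Put $r=2(n-k)$. The stated inequality says that the numbers of positive eigenvalues of the two matrices differ by an amount in $[0,r]$, and likewise the numbers of negative ones. At a finite place, at most one monomial of the two pencils together has a nonzero exponent, and this exponent is $1$. For $e\geq0$, each difference in \eqref{eq:count} is therefore such a difference of inertia indices on one side of the place, and all of these occur for $e\geq1$. Moreover, $\Delta\rho(e)\in\{r-1,r,r+1\}\subset[0,2r]$ for $e\geq0$. At infinity, the differences in \eqref{eq:count} are $0$ or $n-k$. Hence the inequality is equivalent to (c).
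\end{proof}

Two further cases of Theorem~\ref{thm:main} deserve mention. For nonsingular real matrices $T$ and $R$, the equation $X^TTX=R$ is statement (a) for $L=(T+T^T)+s(T-T^T)$ and the analogous pencil $M$. Both are regular, as $s=1$ shows. The theorem thus decides when one nondegenerate real bilinear form is a restriction of another. Next, the choice $L=\diag(A+sJ_{2n},I_{q_1},-I_{q_2})$ and $M=B+sJ_{2n}$ decides whether $B$ is symplectically congruent to $A+E$ for some symmetric $E$ with at most $q_1$ positive and $q_2$ negative eigenvalues. This describes the effect of all such perturbations on the Jordan structure and the sign characteristic of a real Hamiltonian matrix. Generic perturbations of rank one were studied in \cite{MehlMRR16}.

\begin{remark}\label{rem:complex}
{\rm Theorem~\ref{thm:main} also holds for regular complex pencils $A+sK$ with $A=A^*$ and $K=-K^*$, with $X^*LX=M$ in (a). In the proof, one drops the reality conditions, puts $F^\star(s)=F(-\bar s)^*$ and takes the sets $\{z,-\bar z\}$ as places. Every point of the circle $\ii\R\cup\{\infty\}$ is then an axial place, and (C3) refers to the arcs of this circle. The four lemmas are unchanged. In Proposition~\ref{prop:real}, the case $N=1$ is settled by one of $\pm f$, $\pm\ii f$. For $N\geq2$, cut the circle at a point outside $\calP$, form a linking and take a strand of weight $w\leq0$. Its signs on the two sides of the cut differ exactly when $w$ is odd, and in that case we insert $\pm x$ at the cut. This gives an admissible family of even degree at most zero, so no exceptional case arises.}
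\end{remark}

\section{Trace minimization theorem}\label{sec:trace}
The proof of \eqref{eq:classicaltrace} in \cite{SonS22} relies on trace minimization for positive-semidefinite pencils \cite{KovaV95}; see also \cite{LianLB13}. For the trace itself, semidefiniteness cannot be dropped. Any vector $v$ with $v^TAv<0$ is the first column of some $X\in\Spkn$. Multiplying this column by $\gamma$ and column $k+1$ by $1/\gamma$ preserves symplecticity and sends $\tr(X^TAX)$ to $-\infty$ as $\gamma\to\infty$. We therefore minimize the trace of the positive part of $X^TAX$, which is the original cost function whenever $A$ is spsd.

For a symmetric $A\in\R^{2n\times2n}$, consider the eigenvalue curves
$$
\mu_j^A(t)=\lambda_j(A+\ii tJ_{2n}),\qquad t\in\R,\quad j=1,\ldots,2n.
$$
They are even functions with Lipschitz constant $1$. They equal $-|t|+O(1)$ for $j\leq n$ and $|t|+O(1)$ for $j>n$.

\begin{definition}\label{def:eig}
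For $j=1,\ldots,n$, the \emph{$j$-th symplectic eigenvalue} $d_j(A)$ of a symmetric matrix $A\in\R^{2n\times2n}$ is the largest nonnegative zero of $\mu_j^A$. If there is no such zero, we set $d_j(A)=0$.
\end{definition}

Equivalently, $d_j(A)$ is the smallest $d\geq0$ such that $\mu_j^A(t)<0$ for all $t>d$. Hence $0\leq d_1(A)\leq\cdots\leq d_n(A)$, and these numbers are invariant under symplectic congruence and nondecreasing in $A$. If $d_j(A)>0$, then $\pm\ii d_j(A)$ are eigenvalues of $J_{2n}A$. Lemma~\ref{lem:spsd} below shows that the definition extends the one in \cite{SonS22}.

\begin{theorem}\label{thm:trace}
Let $A\in\R^{2n\times2n}$ be any symmetric matrix with symplectic eigenvalues $d_1\leq\cdots\leq d_n$, and let $1\leq k\leq n$. Then
\begin{equation}\label{eq:trace}
\inf_{X\in\Spkn}\tr\big((X^TAX)_+\big)=2\sum_{j=1}^kd_j .
\end{equation}
More generally, with $D=\diag(d_1,\ldots,d_k)$, every unitarily invariant norm satisfies
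\begin{equation}\label{eq:norm}
\inf_{X\in\Spkn}\|(X^TAX)_+\|=\|\diag(D,D)\| .
\end{equation}
Let $k_0$ be the number of zeros among $d_1,\ldots,d_k$. The infimum in \eqref{eq:trace} is attained if and only if $A$ has at least $2k_0$ nonpositive eigenvalues and
\begin{equation}\label{eq:slope}
\limsup_{t\downarrow d_j}\frac{\mu_j^A(t)}{t-d_j}<0\qquad\mbox{for }j=1,\ldots,k.
\end{equation}
\end{theorem}

As an example, take $A=\diag(\alpha,-\beta,\alpha,-\beta)$ with $\alpha,\beta>0$, and $k=n=2$. For $t\geq0$, we have $\mu_1^A(t)=-\beta-t$ and $\mu_2^A(t)=\min\{\alpha-t,\,t-\beta\}$. The infimum in \eqref{eq:trace} is thus $2\alpha$ if $\alpha\geq\beta$, and $0$ if $\alpha<\beta$. A mode of positive energy can be cancelled by a faster mode of negative energy. In particular, for indefinite matrices the $d_j$ need not depend continuously on $A$, and they differ from the signed diagonal entries used in \cite{Mish24}. A similar cancellation occurs in the minimax principles for indefinite Hermitian pencils \cite{BindNY99,NakiV03}.

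We prepare the proof with two results. The first one identifies the symplectic eigenvalues in the semidefinite case, with no condition on the kernel.

\begin{lemma}\label{lem:spsd}
If $A\in\R^{2n\times 2n}$ is spsd, then the eigenvalues of $J_{2n}A$ are $\pm\ii d_j(A)$, $j=1,\ldots,n$.
\end{lemma}
\begin{proof}
For $\epsilon>0$, let $\delta_1(\epsilon)\leq\cdots\leq\delta_n(\epsilon)$ be the entries of Williamson's form of $A+\epsilon I$. Then $J_{2n}(A+\epsilon I)$ has the eigenvalues $\pm\ii\delta_j(\epsilon)$, and $A+\epsilon I+\ii tJ_{2n}$ is congruent to a matrix with the eigenvalues $\delta_j(\epsilon)\pm t$. Let $\epsilon\to0$. The eigenvalues of $J_{2n}A$ are $\pm\ii\delta_j$ with $\delta_j=\lim\delta_j(\epsilon)$. If $t>0$ differs from all $\delta_l$, then $A+\ii tJ_{2n}$ is nonsingular, so $\mu_j^A(t)$ has the sign of $\delta_j-t$ for $j\leq n$. Since $\mu_j^A(t)/t=\lambda_j(A/t+\ii J_{2n})$ is nonincreasing for $t>0$, we have $\mu_j^A(t)<0$ for every $t>\delta_j$. Hence $d_j(A)=\delta_j$.
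\end{proof}

The second result is the one-sided form of Theorem~\ref{thm:main}. It uses that theorem for a pencil whose skew-symmetric coefficient is singular.

\begin{proposition}\label{prop:order}
Let $A\in\R^{2n\times2n}$ and $B\in\R^{2k\times2k}$ be symmetric with $k\leq n$.
\begin{enumerate}
\item There is $X\in\Spkn$ with $X^TAX\leq B$ if and only if, for some $c\geq1$,
\begin{equation}\label{eq:order}
\mu_j^A(t)\preceq_c\mu_j^B(t)\qquad\mbox{for all }t\in\R\mbox{ and }j=1,\ldots,2k.
\end{equation}
\item There is $X\in\Spkn$ with $X^TAX<B$ if and only if, for every $t\geq0$, the number of negative eigenvalues of $A+\ii tJ_{2n}$ is at least the number of nonpositive eigenvalues of $B+\ii tJ_{2k}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $X\in\Spkn$, we have $X^T(A+\ii tJ_{2n})X=X^TAX+\ii tJ_{2k}$. Both conditions are therefore necessary, by Theorem~\ref{thm:main}(b) and the monotonicity of eigenvalues.

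Assume \eqref{eq:order}. We check condition (c) of Theorem~\ref{thm:main} for
$$
L=\diag(A+sJ_{2n},\,I_{2k}),\qquad M=B+sJ_{2k},\qquad r=2n.
$$
At infinity, the differences in \eqref{eq:count} are $0$, $n-k$ or $n+k$. At a finite place, only $e\geq0$ has to be considered. If the place is split, the block $I_{2k}$ ensures that $0\leq\Delta\rho(e)\leq2n+2k\leq2r$. Otherwise, fix a sign of $x$. Let $P_A$ and $Q_A$ be the numbers of positive and negative monomials of $A+sJ_{2n}$ with exponent at most $e$, and define $P_B$ and $Q_B$ likewise. As in the proof that (b) implies (c), we obtain from \eqref{eq:order} that $Q_A\geq Q_B$ and $2n-P_A\geq2k-P_B$. The differences in \eqref{eq:count} are $Q_A-Q_B$ and $P_A+2k-P_B$, and both lie in $[0,2n]$. Hence $M$ is a compression of $L$. This means that $X^TJ_{2n}X=J_{2k}$ and $X^TAX+Y^TY=B$ for some real $X$ and $Y$, which proves the first statement.

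For the second statement, note that the inequality in \eqref{eq:order} holds with $c=2$ for all large $|t|$. It also holds, with some $c$, near every $t_0$ at which $\mu_j^B(t_0)>0$ or $\mu_j^A(t_0)<0$. By compactness, \eqref{eq:order} only has to be verified near the points $t_0$ with
\begin{equation}\label{eq:critical}
\mu_j^B(t_0)\leq0\leq\mu_j^A(t_0).
\end{equation}
The condition on the inertia says that $\max\{\mu_j^B,-\mu_j^A\}>0$ on $\R$ for $j\leq2k$. These continuous functions tend to infinity with $|t|$, so the condition persists when $B$ is replaced by $B-\epsilon I$ with a small $\epsilon>0$. For this matrix no point satisfies \eqref{eq:critical}, and the first statement gives $X^TAX\leq B-\epsilon I$.
\end{proof}

We are now in a position to prove the trace minimization theorem.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:trace}.}
Let $X\in\Spkn$ and $B=(X^TAX)_+$. Then $X^TAX\leq B$, and \eqref{eq:order} shows that $\mu_j^A(t)<0$ for $t>d_j(B)$. Hence $d_j\leq d_j(B)$ for $j\leq k$. By Lemma~\ref{lem:spsd}, the moduli of the eigenvalues of $J_{2k}B$ are the numbers $d_j(B)$, each taken twice. By Weyl's majorant theorem \cite{Bhat97}, they are weakly majorized by the singular values of $J_{2k}B$, which are those of $B$. Therefore $\|B\|\geq\|\diag(D,D)\|$ for every unitarily invariant norm.

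Conversely, let $B_\epsilon=\diag(D,D)+\epsilon I$ with $\epsilon>0$. The eigenvalues of $B_\epsilon+\ii tJ_{2k}$ are $d_l+\epsilon\pm t$. If $t\geq0$ and $j\geq1$ of them are nonpositive, then $j\leq k$ and $t\geq d_j+\epsilon$, so that $\mu_j^A(t)<0$. Proposition~\ref{prop:order} yields $X\in\Spkn$ with $X^TAX<B_\epsilon$. The ordered eigenvalues of $(X^TAX)_+$ are then bounded by those of $B_\epsilon$, and $\|(X^TAX)_+\|\leq\|B_\epsilon\|$. Letting $\epsilon\to0$ proves \eqref{eq:norm}. The trace norm gives \eqref{eq:trace}.

Next, we show that the infimum in \eqref{eq:trace} is attained if and only if
\begin{equation}\label{eq:attain}
X^TAX\leq\diag(D,D)\quad\mbox{for some }X\in\Spkn.
\end{equation}
Such an $X$ is a minimizer, by the monotonicity of eigenvalues. Conversely, let $X$ be a minimizer and $B=(X^TAX)_+$. Equality in the first part of the proof gives $d_j(B)=d_j$ for $j\leq k$. It also shows that the trace norm of $J_{2k}B$ equals the sum of the moduli of its eigenvalues. This forces $J_{2k}B$ to be normal: its Schur form, multiplied by a suitable diagonal unitary matrix, has trace equal to its trace norm, so it is positive-semidefinite and hence diagonal. A real normal matrix with imaginary spectrum is skew-symmetric, so $B$ commutes with $J_{2k}$. Thus $B$ is the real form of a Hermitian $k\times k$ matrix, and $Q^TBQ=\diag(D,D)$ for an orthogonal symplectic $Q$. Then $XQ$ satisfies \eqref{eq:attain}.

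It remains to examine \eqref{eq:order} for $B=\diag(D,D)$, where it suffices to take $t\geq0$. For $j\leq k$ and $t>d_j$, we have $\mu_j^B(t)=d_j-t$, so \eqref{eq:order} implies \eqref{eq:slope}. At $t=0$, it implies that $A$ has at least $2k_0$ nonpositive eigenvalues.

Conversely, assume these two conditions, and let $j$ and $t_0\geq0$ satisfy \eqref{eq:critical}. If $t_0>0$, then $j\leq k$, $t_0=d_j$ and $\mu_j^A(t_0)=0$, and $\mu_j^B(t)=d_j-t$ near $t_0$. The required bound follows from \eqref{eq:slope} to the right of $t_0$, and from the Lipschitz bound $\mu_j^A(t)\leq d_j-t$ to the left. If $t_0=0$, then $j\leq2k_0$. For $j\leq k_0$, we have $\mu_j^B(t)=-t$, and \eqref{eq:slope} applies again. For $k_0<j\leq2k_0$ and small $t\geq0$, we have $\mu_j^A(t)\leq\lambda_j(A)+t\leq t=\mu_j^B(t)$. Hence \eqref{eq:order} holds, and Proposition~\ref{prop:order} gives \eqref{eq:attain}. \hfill$\square$

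\begin{remark}
{\rm Theorem~\ref{thm:trace} explains the role of the kernel condition in \cite{SonS22}. Let $A$ be spsd, and let the columns of $W$ form an orthonormal basis of $\ker A$. By first-order perturbation theory, the right derivatives of the curves $\mu_j^A$ that vanish at $t_0$ are the eigenvalues of the form $v^*(\ii J_{2n})v$ on $\ker(A+\ii t_0J_{2n})$. For $t_0>0$, this form equals $-v^*Av/t_0$ and is negative-definite. For $t_0=0$, it has $\frac12\rank(W^TJ_{2n}W)$ negative eigenvalues. Hence \eqref{eq:classicaltrace}, read as an infimum, holds for every spsd matrix, and a minimizer exists exactly when $\rank(W^TJ_{2n}W)\geq2k_0$. If this rank condition fails, then every minimizing sequence is unbounded, whichever numerical method produces it.}
\end{remark}

\end{document}
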